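# INSTANCE-OPTIMAL TENSOR FACTORIZATION WITH APPLICATIONS TO COLD-START RECOMMENDATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor recommender systems often face data in which most users, items and contexts have few records or none, and in which the number of records is related to the utilities. Consistent completion is then impossible, and practical methods borrow strength through subgroups. We ask whether some way of forming subgroups is best. We show that every tensor of CP rank $r$ with bounded factors can be replaced by a pure subgroup model, with a negligible change in the law of $N$ anonymized records. If each subject has a bounded expected number of records, polylogarithmically many subgroups suffice. Consequently, one predictor performs on every such tensor nearly as well as an oracle that knows the tensor and the sampling rates up to a renaming of the subjects. Its excess squared error, averaged over the $N$ records, is $\tilde O(1/N)$ in the sparse regime and $\tilde O(N^{-2/(r+3)})$ in general, whatever the dimensions of the tensor. These rates are optimal up to logarithmic factors. If the rank constraint is replaced by a norm constraint, the optimal rate is $1/\log N$. The results are statistical, and the predictor is not computationally efficient.

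## 1. Introduction

A context-aware recommender system predicts a utility, such as a rating or a sales volume, from a user, an item and several contextual variables. We call users, items and contexts *subjects*. The utilities form a tensor, and most methods give each subject a vector of latent factors [18, 22].

The theory of tensor completion mainly concerns the regime in which these factors can be estimated. With $n$ subjects per mode, consistency requires many more than $n$ records, and nearly linear sample sizes suffice if computation is ignored [6]. General polynomial-time methods for noisy tensors of order $d$ use about $n^{d/2}$ records [2, 21]. Side information [24] or designed sampling [14] can reduce this to nearly $n$.

However, these guarantees say little when a typical subject has two or three records and many subjects are new. For this "cold-start" problem, Bi, Qu and Shen [3] add to each latent factor a nested factor shared by a subgroup; see also [4]. They suggest forming subgroups from covariates, from record counts, from the missing pattern or by clustering. Their consistency theorems let the sample size grow for a given tensor, so that eventually no subject is new. In the sparse regime, even the best method generally has an error of constant order, and the relevant question is which method has the smallest constant. One might expect the answer to depend on the unknown tensor.

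In this paper, we show that a single method is nearly best for all tensors at once. The benchmark is the best procedure that treats the names of subjects symmetrically, chosen with full knowledge of the tensor and the sampling rates. It is at least as accurate as the method of [3] under any of the subgrouping rules above and any tuning. It is also at least as accurate as the Bayes rule for any exchangeable prior.

There are two main results. First, the anonymized records of any low-rank tensor are almost indistinguishable from those of a model with nested factors only. The number of subgroups is $\tilde O(K)$ for an explicit quantity $K$. For fixed order, rank and number of observed categories, $K$ is bounded in the sparse regime and is always $O(N^{(r+1)/(r+3)})$. Second, averaging over subgroup models gives a total excess error of $\tilde O(K)$, and no method improves on this by more than logarithmic factors. The number of subjects may be infinite, and their sampling rates may depend arbitrarily on their factors.

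The benchmark comes from the compound decision theory of Robbins [19]; see [9, 10, 12]. It also underlies the competitive analysis of the Good–Turing estimator [8, 17]. For estimating a discrete distribution, Han, Niles-Weed, Shen and Wu [11] obtain the optimal excess risk $\tilde O(N^{-2/3})$, with an efficient method and at a fixed sample size. The corresponding cumulative bound $\tilde O(N^{1/3})$ is due to [1], using the anonymized sequences, or patterns, of [16]. Our worst-case exponent reduces to theirs when $r=0$.

In those problems, each observation involves one subject. In a tensor, each record couples $d$ unknown factors, and the likelihood does not factor over subjects. Empirical Bayes methods have been analyzed for fully observed matrices [25]. We know of no earlier guarantee of the present kind for sparse matrices or tensors.

Our proofs borrow three ideas: local moment matching [7, 20], the pigeonhole argument of Eisenbrand and Shmonin [5], and the mixture bound of Yang and Barron [23]. The new step is an exchange lemma, which shows that a small batch of subjects can be replaced by another batch with the same moments, regardless of how it interacts with the rest of the tensor.

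Section 2 introduces the model and the benchmark. Section 3 describes the method, Section 4 states its properties, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Preparations

### 2.1. Notation and Tensor Model

A *population* $\mathcal P$ has $d\ge2$ modes, each with a finite or countable set of subjects. Each subject $i$ has three attributes:

- an observed *label* $g_i$, such as a product category;
- an unknown *activity* $w_i>0$, where the activities sum to one in each mode;
- an unknown *factor* $\mathbf b_i\in[-1,1]^r$, where $r\ge1$.

There are $G$ possible labels, each belonging to one mode. Without side information, $G=d$. We call $\mathbf u_i=(w_i,\mathbf b_i)$ the *type* of subject $i$. For $\mathbf i=(i_1,\dots,i_d)$, let

$$\theta_{\mathbf i}=\sum_{j=1}^r b_{i_1j}\,b_{i_2j}\cdots b_{i_dj}.$$

The multilayer model of [3] has this form, with $\mathbf b_i$ the sum of a latent factor and a nested factor.

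The records $(\mathbf I_t,Y_t)$, $t=1,\dots,N$, are independent, with

$$\Pr(\mathbf I_t=\mathbf i)=Z^{-1}w_{i_1}\cdots w_{i_d}\,e^{\beta\theta_{\mathbf i}},\qquad Y_t\mid \mathbf I_t=\mathbf i\ \sim\ p(y\mid\theta_{\mathbf i})=e^{y\theta_{\mathbf i}-\psi(\theta_{\mathbf i})}. \tag{2.1}$$

Here $Z$ is a normalizing constant and $\beta\in[-1,1]$ is an unknown part of the population. The density $p$ belongs to a known exponential family, with $\psi$ finite on $\mathbb R$ and $\psi''>0$. Its mean function is $\nu=\psi'$. Gaussian, binary, binomial and Poisson utilities are included.

Missingness is informative in two ways. Activities may be related to factors in any manner, and $\beta>0$ makes entries with high utility more likely to be recorded.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $r$ and the exponential family. In particular, they do not depend on $d$ or on the number of subjects. The notation $\tilde O$ hides powers of $\log(GN)$. We write TV for total variation distance and KL for Kullback–Leibler divergence.

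### 2.2. The Relabeling Oracle

To *anonymize* the records, replace each subject by its label and the rank of its first appearance within its mode. This retains the utilities, the record counts and the information on which records share a subject. Let $P_{\mathcal P}$ be the law of the $N$ anonymized records.

Let $H_t$ consist of the anonymized indices $\mathbf I_1,\dots,\mathbf I_t$ and the utilities $Y_1,\dots,Y_{t-1}$. A *predictor* is a sequence of functions $f_t(H_t)$. Every method that is invariant under renaming subjects within labels has this form. Randomization does not help under squared loss.

For a given population, the best predictor is the *oracle*

$$f_t^*=E_{\mathcal P}(Y_t\mid H_t).$$

It knows the entire population, but not which subject stands behind each anonymous name. The *regret* of a predictor $f$ is

$$\operatorname{Reg}_N(f,\mathcal P)=\sum_{t=1}^N E\{(Y_t-f_t)^2-(Y_t-f_t^*)^2\}=\sum_{t=1}^N E(f_t-f_t^*)^2. \tag{2.2}$$

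The second expression shows that the regret also bounds the excess error on any subset of records identified from $H_t$. One such subset consists of the records that involve a new subject.

## 3. A Subgroup-Averaging Method

### 3.1. General Methodology

A *subgroup* is a maximal set of subjects with the same label and type. A population with few subgroups is a multilayer model with nested factors only. It differs from the model of [3] in two respects: memberships are hidden, and each subgroup has its own activity.

The activities provide the cold-start correction. Suppose that $\beta=0$ and that the memberships of the observed subjects are given. A new subject then belongs to a subgroup with the appropriate label with probability proportional to that subgroup's activity times its number of *unseen* members. Thus the factor used for a new subject is an average over the unseen part of the population, as in Good–Turing estimation.

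For $\varepsilon\in(0,1]$ and a sufficiently large constant $C_0$, put

$$M_1=\lceil C_0GN^2/\varepsilon\rceil,\qquad M=M_1^{r+2}. \tag{3.1}$$

A *grid population* is one in which $\beta$, all activities and all factor entries are multiples of $1/M$. It has at most $M$ subjects per mode.

### 3.2. Algorithm

**Algorithm 1: Subgroup averaging.**

1. *(Candidates)* Take $\varepsilon=N^{-2}$ in (3.1). List the grid populations up to renaming. Each is specified by $\beta$ and by the label, type and size of each subgroup.
2. *(Prior)* Let $S=GM^2(2M+1)^r$. Give a candidate $\mathcal P'$ with $J$ subgroups a probability $\pi(\mathcal P')$ proportional to $(2S)^{-J}$.
3. *(Prediction)* Let $Q=\sum_{\mathcal P'}\pi(\mathcal P')P_{\mathcal P'}$, and predict $\hat f_t=E_Q(Y_t\mid H_t)$.

A subgroup has at most $S$ possible descriptions, so the normalizing constant in step 2 is at most $2M+1$. Hence

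$$\log\{1/\pi(\mathcal P')\}\le CJ\log(GN). \tag{3.2}$$

On histories whose index pattern has probability zero, we define conditional means to be $\nu(0)$.

## 4. Theoretical Properties

### 4.1. Approximation by Subgroups

Assign to each subject the point

$$\mathbf x_i=\sqrt{Nw_i}\,(1,\mathbf b_i)\in\mathbb R^{r+1}.$$

On this scale, $N$ records resolve distances of order one. Define the *effective number of subgroups* by

$$K=G+\#\{(g_i,\lfloor\mathbf x_i\rfloor): i\text{ is a subject}\},$$

where the floor is taken in each coordinate.

Let $m\ge1$. The subjects with $Nw_i\le m$ occupy at most $Cm^{(r+1)/2}$ unit cubes per label. Therefore

$$K\le CGm^{(r+1)/2}+\#\{i:Nw_i>m\}\le CGm^{(r+1)/2}+dN/m. \tag{4.1}$$

Since $d\le G$, taking $m=N^{2/(r+3)}$ gives

$$K\le CGN^{(r+1)/(r+3)} \tag{4.2}$$

for every population. In what follows, $\gamma=(r+3)^2/2$.

**Theorem 4.1.** *For every population $\mathcal P$, every $N$ and every $\varepsilon\in(0,1]$, there is a grid population $\mathcal P'$ with at most*

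$$CK\log^{\gamma}(GN/\varepsilon)$$

*subgroups such that $\operatorname{TV}(P_{\mathcal P},P_{\mathcal P'})\le\varepsilon$.*

The distance is between the laws of the *whole samples*. For example, suppose that each mode has of order $N$ subjects, with comparable activities and distinct factors. No test based on the anonymized data can distinguish this population from a suitable one with polylogarithmically many subgroups.

Rounding the factors does not give this conclusion directly. The usual bound for rounding to precision $\rho$ is a divergence of order $N\rho^2$, which is small only on a polynomially fine grid. The proof uses the following lemma, in which $\alpha$ is a multi-index with $r+1$ components.

**Lemma 4.1 (Exchange).** *There is a constant $\eta>0$ such that the following holds for all integers $T,L\ge1$. Suppose that two finite populations differ only in the types of $s\le T$ subjects with a common label. Let these types be $\mathbf u_1,\dots,\mathbf u_s$ in one population and $\mathbf u'_1,\dots,\mathbf u'_s$ in the other. Assume that, among these $2s$ types, the factors differ by at most $\eta$ and the points $\mathbf x$ differ by at most $\eta/\sqrt T$, in the maximum norm. If*

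$$\sum_{j=1}^s\mathbf u_j^\alpha=\sum_{j=1}^s(\mathbf u'_j)^\alpha\qquad\text{for all }|\alpha|\le L, \tag{4.3}$$

*then the two laws of the anonymized records are within $e\,2^{-L}$ in total variation.*

### 4.2. Prediction Accuracy

**Theorem 4.2.** *For every population and every $N$, Algorithm 1 satisfies*

$$\operatorname{Reg}_N(\hat f,\mathcal P)\le CK\log^{\gamma+1}(GN).$$

*In particular, $N^{-1}\operatorname{Reg}_N=\tilde O(GN^{-2/(r+3)})$ uniformly over all populations. If $Nw_i\le m$ for all subjects, where $m\ge1$, then $N^{-1}\operatorname{Reg}_N=\tilde O(Gm^{(r+1)/2}/N)$.*

In the sparse regime, the oracle's total error in estimating the mean utilities is typically of order $N$. Not knowing the population adds only a power of $\log N$ to that total. The order of the tensor enters only through $G$, and hence linearly up to logarithms when there is no side information.

The theorem also gives guarantees for training followed by testing. Write $R_t^*$ for the oracle's mean squared prediction error on an independent record, given $t$ training records.

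**Corollary 4.1.** *Let $\Lambda=CK\log^{\gamma+1}(GN)$.*

*(i) Suppose that the training sample size $\tau$ is Poisson with mean $N/2$, independently of the records. Predict with $\hat f_{\tau+1}$ if $\tau<N$, and with $\nu(0)$ otherwise. The risk is at most $ER^*_\tau+C\Lambda/\sqrt N$.*

*(ii) Suppose that $N-1$ training records are available, and let $0\le s<N$. For $t=s+1,\dots,N$, apply $\hat f_t$ to the first $t-1$ training records and the test index. The average of these predictions has risk at most $R_s^*+\Lambda/(N-s)$.*

In part (i), the method and the oracle use the same training set, and the excess risk vanishes in the sparse regime. For fixed $G$, part (ii) shows that a vanishing fraction of additional records suffices to match the oracle asymptotically, uniformly over all populations.

### 4.3. Optimality

**Theorem 4.3.** *Let $G=d+r-1$, with $r$ labels in the second mode. Suppose that $m\ge1$ and that the integer $\kappa$ satisfies*

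$$1\le\kappa\le c\min\{m^{(r+1)/2},\,N/m\}.$$

*For every predictor $f$, there is a population with $\beta=0$, $\max_iNw_i\le2m$ and $K\le\kappa+2G$ such that $\operatorname{Reg}_N(f,\mathcal P)\ge c\kappa$.*

For fixed $d$ and $r$, the dependence on $K$, on $m$ and on $N$ in Theorem 4.2 is therefore sharp up to logarithms. In particular, taking $m=N^{2/(r+3)}$ gives

$$\inf_f\sup_{\mathcal P}\ N^{-1}\operatorname{Reg}_N(f,\mathcal P)=N^{-2/(r+3)+o(1)}.$$

### 4.4. Tensors of Unbounded Rank

Ridge penalties control the norms of the factors rather than their number. Let $\mathcal C$ be the class of populations in which $r$ is arbitrary and the factors in the first two modes satisfy $\|\mathbf b_i\|_2\le1$. The contextual factors still have entries in $[-1,1]$.

**Theorem 4.4.** *Let the constants depend only on $d$ and the exponential family, and let $N$ be sufficiently large. If $G\le\sqrt N$, there is a predictor whose regret is at most $CN/\log N$ on all of $\mathcal C$. Conversely, for a suitable set of $O(\log N)$ labels, every predictor has regret at least $cN/\log N$ on some population in $\mathcal C$.*

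## 5. Discussion

The nested factors of [3] were introduced as a modeling assumption. Theorem 4.1 shows that subgroup structure entails essentially no loss of generality under (2.1), provided that memberships are hidden and each subgroup has its own activity. Theorems 4.2 and 4.3 determine the cost of learning this structure from the data.

Three limitations remain. First, direct evaluation of Algorithm 1 takes exponential time. For $d\ge3$, a polynomial-time method with the same guarantee would complete noisy rank-one tensors from a nearly linear number of entries, which is believed to be hard [2]. Second, the exponent $\gamma$ is large and has not been optimized. Third, we do not bound the excess risk at every deterministic sample size, and Corollary 4.1(i) is informative only when $K$ is well below $\sqrt N$. Whether such a bound holds for all populations is open.

## Appendix

### Proof of Lemma 4.1

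The function $e^\psi$ is an entire Laplace transform and is positive on $\mathbb R$. Hence $\psi$ extends holomorphically to a complex neighborhood of $[-r,r]$. Since $\psi'$ is real on $\mathbb R$, there is $\eta_0>0$ such that

$$\int|p(y\mid\theta)|=\exp\{\psi(\operatorname{Re}\theta)-\operatorname{Re}\psi(\theta)\}\le1+C(\operatorname{Im}\theta)^2 \tag{A.1}$$

whenever $\theta$ is within $\eta_0$ of $[-r,r]$. The integral is with respect to the base measure. We take $2r\eta<\eta_0$ and write $\delta=\eta/\sqrt T$.

*Step 1: complex interpolation.* Let $\mathbf u_0=(w_0,\mathbf b_0)$ be any one of the $2s$ types. For a permutation $\sigma$ of $\{1,\dots,s\}$ and a complex number $z$ with $|z|\le2$, give the $j$-th of the $s$ subjects the type

$$\mathbf u_0+z(\mathbf u_{\sigma(j)}-\mathbf u_0).$$

Define $\theta_{\mathbf i}$, $\mu_{\mathbf i}=w_{i_1}\cdots w_{i_d}e^{\beta\theta_{\mathbf i}}$ and $Z=\sum_{\mathbf i}\mu_{\mathbf i}$ by the same formulas as before. A superscript $0$ denotes the value at $z=0$. We have $|\theta_{\mathbf i}-\theta^0_{\mathbf i}|\le2r\eta$, so (A.1) applies.

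We claim that $Z\ne0$ and that the complex density $q_{z,\sigma}(\mathbf i,y)=\mu_{\mathbf i}\,p(y\mid\theta_{\mathbf i})/Z$ satisfies

$$\|q_{z,\sigma}\|_1\le1+1/N. \tag{A.2}$$

Put

$$D=\sum_{\mathbf i}\Big\{|\mu_{\mathbf i}|\int|p(y\mid\theta_{\mathbf i})|-\operatorname{Re}\mu_{\mathbf i}\Big\}.$$

If $\operatorname{Re}Z>0$, then $\|q_{z,\sigma}\|_1\le1+D/\operatorname{Re}Z$. Only entries that involve one of the $s$ subjects contribute to $D$; call them *affected*. Let $a_0=\sqrt{Nw_0}$, and let $A$ be a large constant.

Suppose first that $a_0>A\delta$, and put $\omega=\delta/a_0<1/A$. For any of the $2s$ types, with $a=\sqrt{Nw}$, we have $|a-a_0|\le\delta$ and $\|a\mathbf b-a_0\mathbf b_0\|_\infty\le\delta$. Therefore

$$|w/w_0-1|\le3\omega,\qquad\|\mathbf b-\mathbf b_0\|_\infty\le2\omega.$$

For an affected entry, it follows that $|\operatorname{Im}\theta_{\mathbf i}|\le C\omega$ and $\mu_{\mathbf i}=\mu^0_{\mathbf i}(1+\zeta_{\mathbf i})$ with $|\zeta_{\mathbf i}|\le C\omega$. Choose $A$ so that $|\zeta_{\mathbf i}|\le1/2$. Then $|1+\zeta_{\mathbf i}|-\operatorname{Re}(1+\zeta_{\mathbf i})\le|\zeta_{\mathbf i}|^2$, and (A.1) gives

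$$D\le C\omega^2sw_0=Cs\delta^2/N\le C\eta^2/N.$$

Also, $\operatorname{Re}\mu_{\mathbf i}\ge\mu^0_{\mathbf i}/2$, which is at least one third of the value of $\mu_{\mathbf i}$ at $z=1$. Since $Z\ge e^{-r}$ at $z=1$, we obtain $\operatorname{Re}Z\ge e^{-r}/3$.

Suppose next that $a_0\le A\delta$. Every interpolated activity then has modulus at most $3(A+1)^2\delta^2/N$. The sum of $|\mu_{\mathbf i}|\int|p|$ over the affected entries is at most $CA^2\eta^2/N$. Thus

$$D\le CA^2\eta^2/N,\qquad\operatorname{Re}Z\ge e^{-r}-CA^2\eta^2/N.$$

In both cases, a sufficiently small $\eta$ gives (A.2).

*Step 2: matching Taylor coefficients.* On the space of $N$ named records, define

$$F(z)=\frac1{s!}\sum_\sigma q_{z,\sigma}^{\otimes N}=\sum_{n\ge0}F_nz^n.$$

This function is holomorphic in $z$ at each data point. By (A.2), $\|F(z)\|_1\le e$ for $|z|\le2$. Cauchy's formula and Fubini's theorem give $\|F_n\|_1\le e2^{-n}$. Define $\tilde F$ in the same way from the types $\mathbf u'_j$, with the same base point $\mathbf u_0$.

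At each data point, $F_n$ is a homogeneous polynomial of degree $n$ in the vectors $\boldsymbol\xi_j=\mathbf u_j-\mathbf u_0$, and it is invariant under permutations of these vectors. It is therefore a linear combination of sums

$$\sum_{j_1,\dots,j_h\text{ distinct}}\boldsymbol\xi_{j_1}^{\alpha_1}\cdots\boldsymbol\xi_{j_h}^{\alpha_h},\qquad|\alpha_1|+\cdots+|\alpha_h|=n.$$

By inclusion–exclusion over coincidences among the indices, each such sum is a polynomial in the power sums $\sum_j\boldsymbol\xi_j^\alpha$ with $|\alpha|\le n$. Condition (4.3) thus implies $F_n=\tilde F_n$ for $n\le L$. Consequently,

$$\tfrac12\|F(1)-\tilde F(1)\|_1\le e\sum_{n>L}2^{-n}=e2^{-L}.$$

Permuting types among subjects with the same label does not change the anonymized law. The two anonymized laws are therefore the images of $F(1)$ and $\tilde F(1)$ under the same map, which cannot increase total variation. ∎

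### Proof of Theorem 4.1

*Step 1: passing to a grid population.* Round $\beta$ and all factor entries toward zero to multiples of $1/M_1$. Each $\theta_{\mathbf i}$ changes by at most $rd/M_1$. The law of the sample therefore changes by at most $CdN/M_1$ in total variation.

Call a subject *rare* if its activity is below $1/M_1$. A *pool* consists of the rare subjects with a given label and a given rounded factor. Make three further changes:

- Round the activity of each subject that is not rare down to a multiple of $1/M$.
- Replace each pool of total activity $W$ by $\lfloor MW\rfloor$ subjects of activity $1/M$, with the same label and factor.
- Restore the total activity of each mode to one by adding subjects with activity $1/M$, factor zero and a fixed label.

The result is a grid population. The activity restored in one mode is at most

$$\{M_1+G(2M_1+1)^r\}/M\le C/M_1.$$

Consider coarsened records, in which a rare subject is reported only through its pool. Since $e^{-r}\le e^{\beta\theta}\le e^r$, the three changes alter the law of $N$ coarsened records by at most $CdN/M_1$. If no rare subject appears twice, the anonymized sample is a fixed function of the coarsened sample. In either population, some rare subject appears twice with probability at most

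$$CN^2\sum_{i\text{ rare}}w_i^2\le CdN^2/M_1.$$

Since $d\le G$, the total change in the anonymized law is at most $\varepsilon/2$ when $C_0$ is large.

The point $\mathbf x_i$ of a subject that is not rare has moved by at most $\sqrt{N/M}+\sqrt N/M_1\le1$ in the maximum norm. All rare subjects have $\|\mathbf x_i\|_\infty\le1$. The grid population thus has effective number of subgroups at most $CK$.

*Step 2: eliminating types.* Let $\ell=\log(GN/\varepsilon)$ and $L=\lceil\log_2(2edM^2/\varepsilon)\rceil$. Both $L$ and $\log M$ are at most $C\ell$. We can therefore choose an integer $T\le C\ell^{r+3}$ with

$$2^T>(2TM^L+1)^{(L+1)^{r+1}}. \tag{A.3}$$

Divide the subjects into *cells* according to their label, the lattice cube of side $\eta/\sqrt T$ containing $\mathbf x_i$, and the lattice cube of side $\eta$ containing $\mathbf b_i$. At most $CKT^{(r+1)/2}$ cells are occupied.

Suppose that some cell contains $T$ distinct types. To each subset $\mathcal A$ of these types, attach the vector

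$$\Big(M^{|\alpha|}\sum_{\mathbf u\in\mathcal A}\mathbf u^\alpha\Big)_{|\alpha|\le L}.$$

It has at most $(L+1)^{r+1}$ coordinates, each an integer of modulus at most $TM^L$. By (A.3), two different subsets have the same vector. Removing their intersection leaves disjoint sets $\mathcal A$ and $\mathcal B$ with equal moments up to degree $L$. The moment $\alpha=0$ shows that they have the same size, so both are nonempty.

Take one subject of each type in $\mathcal A$ from this cell, and give these subjects the types in $\mathcal B$. This exchange preserves the number of subjects and their total activity, so the result is again a grid population. By Lemma 4.1, the anonymized law changes by at most $e2^{-L}$.

Repeat the same exchange until some type in $\mathcal A$ has no subjects left in the cell. This takes at most $M$ exchanges. No new subgroup is created, and at least one disappears.

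Initially there are at most $dM$ subgroups. After at most $dM^2$ exchanges, every cell therefore contains fewer than $T$ types. The accumulated change is at most $edM^22^{-L}\le\varepsilon/2$. The final number of subgroups is at most $CKT^{(r+3)/2}\le CK\ell^\gamma$. ∎

### Proof of Theorem 4.2

We first record two inequalities.

For densities $p$ and $q$, the Cauchy–Schwarz inequality gives

$$\Big\{\int y(p-q)\Big\}^2\le\int y^2(p+q)\int\frac{(p-q)^2}{p+q}\le2\operatorname{KL}(p\|q)\int y^2(p+q).$$

Under any population, and under $Q$, the conditional law of $Y_t$ given $H_t$ is a mixture of densities $p(\cdot\mid\theta)$ with $|\theta|\le r$. Its second moment is therefore bounded. Apply the chain rule for KL, and discard the nonnegative terms that belong to the indices. Together with (2.2), this gives, for any population $\mathcal P'$,

$$\operatorname{Reg}_N(\hat f,\mathcal P')\le C\operatorname{KL}(P_{\mathcal P'}\|Q). \tag{A.4}$$

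Next, let $f^*$ be the oracle for $\mathcal P$, and put $h_t=(Y_t-\hat f_t)^2-(Y_t-f_t^*)^2$. Both predictors are bounded, so $h_t$ has a bounded second moment under every population. By Cauchy–Schwarz,

$$|E_{\mathcal P}h_t-E_{\mathcal P'}h_t|\le C\operatorname{TV}(P_{\mathcal P},P_{\mathcal P'})^{1/2}.$$

Under $\mathcal P'$, the predictor $f^*$ is no better than the oracle for $\mathcal P'$. Hence

$$\operatorname{Reg}_N(\hat f,\mathcal P)\le\operatorname{Reg}_N(\hat f,\mathcal P')+CN\operatorname{TV}(P_{\mathcal P},P_{\mathcal P'})^{1/2}. \tag{A.5}$$

Now take $\mathcal P'$ from Theorem 4.1 with $\varepsilon=N^{-2}$. Since $Q\ge\pi(\mathcal P')P_{\mathcal P'}$, inequality (3.2) gives

$$\operatorname{KL}(P_{\mathcal P'}\|Q)\le CK\log^{\gamma+1}(GN).$$

The first assertion follows from (A.4) and (A.5). The others follow from (4.1) and (4.2). ∎

### Proof of Corollary 4.1

The terms of (2.2) are nonnegative, and their sum is at most $\Lambda$. Part (i) follows from $\max_t\Pr(\tau=t)\le C/\sqrt N$ and $\Pr(\tau\ge N)\le e^{-cN}$.

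The oracle is free to ignore a training record, so $R_t^*$ is nonincreasing in $t$. By convexity, the risk in part (ii) is at most

$$\frac1{N-s}\sum_{t=s+1}^N\{R^*_{t-1}+E(\hat f_t-f_t^*)^2\}\le R_s^*+\frac{\Lambda}{N-s}.$$

∎

### Proof of Theorem 4.3

In this proof and the next, errors are measured against the mean utility $\nu(\theta_{\mathbf I_t})$. This does not change differences between risks.

*The populations.* Choose a constant $a\in(0,1/4]$ with $[\nu(0)-4a,\nu(0)+4a]\subset\nu([-1,1])$. Let $A$ be a large constant, to be fixed below. We take $c$ small in terms of $A$, so the condition on $\kappa$ forces $m$ and $N$ to be large.

Choose $\kappa$ points within distance $a$ of $(1,0,\dots,0)\in\mathbb R^{r+1}$, separated by at least $(A+2)/\sqrt m$. All distances here are in the maximum norm, and the coordinates are numbered $0,\dots,r$. Add $\xi_i/\sqrt m$ to coordinate 1 of the $i$-th point, where the $\xi_i$ are independent random signs. The resulting points $\mathbf v_i$ lie within $2a$ of $(1,0,\dots,0)$ and are separated by at least $A/\sqrt m$.

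Create $\kappa$ *special* users with

$$w_i=mv_{i0}/N,\qquad\nu(b_{ij})=\nu(0)+v_{ij}/v_{i0}.$$

Their total activity $W$ does not depend on the signs and satisfies $\kappa m/(2N)\le W\le1/2$.

All other subjects have activity at most $N^{-3}$. The other users have factor zero. Items with label $j$ have total activity $1/r$ and factor $\mathbf e_j$, the $j$-th coordinate vector. All contexts have factor $(1,\dots,1)$, and $\beta=0$. These populations satisfy the stated bounds on $Nw_i$ and $K$. A record of special user $i$ on an item with label $j$ has mean $\nu(b_{ij})$.

*The error of an arbitrary predictor.* Fix $t\ge N/2+1$. Condition on record $t$ involving special user $i$ and label 1, and on all signs other than $\xi_i$. Changing $\xi_i$ changes the target by at least $1/\sqrt m$. The divergence between the two laws of the past records is at most $CNw_i/m\le C$, even if names are revealed.

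Le Cam's two-point argument, with the inequality $\int\min(p,q)\ge\frac12e^{-\operatorname{KL}(p\|q)}$, gives a mean squared error of at least $c_1/m$. Averaged over the signs, the error at time $t$ is thus at least $c_1W/(rm)$. The constant $c_1$ does not depend on $A$.

*The error of the oracle.* It suffices to exhibit one predictor that uses the set $\{\mathbf v_i\}$. Let $j_s$ be the item label in record $s$. For the current user, compute

$$\hat{\mathbf v}=\frac N{m(t-1)}\sum_{s<t:\ \text{same user}}\big(1,\ r\{Y_s-\nu(0)\}\mathbf e_{j_s}\big).$$

If the user is new, predict $\nu(0)$. Otherwise, find the point $\mathbf v_{i'}$ nearest to $\hat{\mathbf v}$ and predict $\nu(b_{i'j_t})$.

Suppose that the current user is special user $i$. Then $E\hat{\mathbf v}=\mathbf v_i$. With $\Delta=\|\hat{\mathbf v}-\mathbf v_i\|_\infty$, expanding the fourth moment of an independent sum gives

$$E\Delta^4\le Cm^{-4}(m^2+m)\le C/m^2.$$

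The prediction is exact if $\Delta<A/(2\sqrt m)$, and its error is always at most $C\Delta$. Both statements include the case of a new user, for whom $\Delta\ge1/2$. The conditional mean squared error is therefore at most

$$C\,(m/A^2)\,E\Delta^4\le C/(A^2m),$$

where $C$ does not depend on $A$. If the current user is not special, the prediction is exact unless that user has appeared before, which has probability at most $N^{-2}$.

Now fix $A$ sufficiently large. Averaged over the signs, the excess risk at time $t$ is at least

$$\frac Wm\Big(\frac{c_1}r-\frac C{A^2}\Big)-\frac C{N^2}\ge\frac{c_2\kappa}N.$$

Sum over $t\ge N/2+1$. The earlier terms of (2.2) are nonnegative, so some choice of signs gives regret at least $c\kappa$. ∎

### Proof of Theorem 4.4

*Upper bound.* On $\mathcal C$ we have $|\theta_{\mathbf i}|\le1$, so the constants in (A.4) and (A.5) do not depend on $r$. The proof of (A.4) applies to any mixture of models of the form (2.1) with $|\theta_{\mathbf i}|\le1$.

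We first reduce to activities that are multiples of $1/M$, where now $M=N^4$. In each mode, fill $M$ slots with independent draws from the activities. Let $\mathcal P'$ be the random population whose activities are the resulting empirical frequencies.

Records from (2.1) can be generated by proposing an index from the product of the activities and accepting it with probability $e^{\beta\theta-1}\ge e^{-2}$. The number of proposals needed has second moment at most $CN^2$. Under $\mathcal P'$, a proposal selects one slot in each mode. Until some slot is selected twice, these proposals can be coupled exactly with proposals under $\mathcal P$. Hence

$$\operatorname{TV}(P_{\mathcal P},EP_{\mathcal P'})\le CN^2/M.$$

The argument for (A.5) now gives $\operatorname{Reg}_N(f,\mathcal P)\le E\operatorname{Reg}_N(f,\mathcal P')+C$ for any predictor with values in $\nu([-1,1])$. This proves the reduction.

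Next, fix $\rho\in(0,1)$ and a mode. Write $\theta=\langle\mathbf b,\mathbf z\rangle$, where $\mathbf z$ is the entrywise product of the factors in the other modes. Let $\Sigma=E\mathbf z\mathbf z^\top$ under the product of the activities, and let $\mathcal K$ be the set of admissible factors in this mode.

The Gaussian width of $\Sigma^{1/2}\mathcal K$ is at most one. For the first two modes, it is bounded by $(\operatorname{tr}\Sigma)^{1/2}\le1$. For a contextual mode, it is bounded by

$$\sum_j\Sigma_{jj}^{1/2}\le\sum_j(Eb_{i_1j}^2)^{1/2}(Eb_{i_2j}^2)^{1/2}\le1.$$

Sudakov's inequality [13] states that a set of Gaussian width at most one has a $\rho$-net of size at most $B=\lceil e^{C/\rho^2}\rceil$. Replace the factors by elements of $\mathcal K$ corresponding to such nets, one mode at a time. This gives a tensor with at most $B$ blocks per mode, whose root mean squared distance from the original is at most $d\rho$.

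Round its entries and $\beta$ toward zero to multiples of $\rho$. Round each activity down to a power of $e^{-\rho}$, absorbing the change of normalization into $Z$. The new index distribution is the old one tilted by $e^h$, where $h$ is bounded and $Eh^2\le C\rho^2$. The divergence of the old index distribution from the new one is

$$\log Ee^h-Eh\le E(e^h-1-h)\le C\rho^2.$$

The utilities contribute a further $C\rho^2$ per record.

The rounded model is specified by $\beta$, a table of $B^d$ entries, and a count in $\{0,\dots,M\}$ for each label, block and activity level. Choose $\rho^2=C/\log N$ so that $B^d\le N^{1/4}$. The logarithm of the number of rounded models is then at most

$$(B^d+1)\log(3/\rho)+GB(2+\rho^{-1}\log M)\log(M+1)\le CN^{3/4}.$$

Let $Q$ be the uniform mixture of their anonymized laws, and predict with its conditional means. By (A.4), the regret is at most $C(N\rho^2+N^{3/4})\le CN/\log N$.

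*Lower bound.* Let $r=\lceil A\log N\rceil$ and $\beta=0$. Take $n=\lfloor N/r^2\rfloor$ equally active users, with independent factors uniform on $\{\pm r^{-1/2}\}^r$. Take $r$ equally active items, where item $j$ has its own label and factor $\mathbf e_j$. Each contextual mode has one subject, with factor $(1,\dots,1)$.

Changing one sign changes the corresponding mean by at least $c/\sqrt r$. The divergence between the two laws of the past records is at most $CN/(nr^2)\le C$. By the two-point argument, every predictor has error at least $c/r$ at each time, on average over the signs.

A predictor that knows the list of user factors can select the one that maximizes the likelihood of the current user's past utilities. Suppose that a wrong factor differs from the true one in at least $r/4$ coordinates. Assigning one or the other to this user gives two laws for a record whose Hellinger affinity is at most $1-c/(nr)$. For $t\ge N/2+1$, the wrong factor is therefore preferred with probability at most $e^{-cr}$.

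By Hoeffding's inequality, two independent factors differ in fewer than $r/4$ coordinates with probability at most $e^{-r/8}$. The selection thus fails with probability at most $n(e^{-cr}+e^{-r/8})\le1/N$ when $A$ is large. Summing over $t\ge N/2+1$ gives an average regret of at least $cN/r-C$, which is at least $cN/\log N$ for large $N$. ∎

## References

[1] Acharya, J., Das, H. and Orlitsky, A. (2012). Tight bounds on profile redundancy and distinguishability. *NIPS*.

[2] Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.

[3] Bi, X., Qu, A. and Shen, X. (2018). Multilayer tensor factorization with applications to recommender systems. *Ann. Statist.* 46.

[4] Bi, X., Qu, A., Wang, J. and Shen, X. (2017). A group-specific recommender system. *J. Amer. Statist. Assoc.* 112.

[5] Eisenbrand, F. and Shmonin, G. (2006). Carathéodory bounds for integer cones. *Oper. Res. Lett.* 34.

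[6] Ghadermarzy, N., Plan, Y. and Yilmaz, Ö. (2019). Near-optimal sample complexity for convex tensor completion. *Inf. Inference* 8.

[7] Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.

[8] Good, I. J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika* 40.

[9] Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes Monogr. Ser.* 57.

[10] Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. Preprint.

[11] Han, Y., Niles-Weed, J., Shen, Y. and Wu, Y. (2025). Besting Good–Turing: Optimality of non-parametric maximum likelihood for distribution estimation. Preprint.

[12] Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37.

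[13] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

[14] Luo, H., Ma, A., Stephan, L. and Zhu, Y. (2026). Wedge sampling: Efficient tensor completion with nearly-linear sample complexity. arXiv:2602.05869.

[16] Orlitsky, A., Santhanam, N. P. and Zhang, J. (2004). Universal compression of memoryless sources over unknown alphabets. *IEEE Trans. Inform. Theory* 50.

[17] Orlitsky, A. and Suresh, A. T. (2015). Competitive distribution estimation: Why is Good–Turing good. *NIPS*.

[18] Rendle, S. (2012). Factorization machines with libFM. *ACM Trans. Intell. Syst. Technol.* 3.

[19] Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp.*

[20] Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM J. Comput.* 40.

[21] Xia, D., Yuan, M. and Zhang, C.-H. (2021). Statistically optimal and computationally efficient low rank tensor completion from noisy entries. *Ann. Statist.* 49.

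[22] Xiong, L., Chen, X., Huang, T.-K., Schneider, J. and Carbonell, J. G. (2010). Temporal collaborative filtering with Bayesian probabilistic tensor factorization. *SIAM Int. Conf. Data Mining*.

[23] Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.

[24] Yu, C. L. and Xi, X. (2022). Tensor completion with nearly linear samples given weak side information. *Proc. ACM Meas. Anal. Comput. Syst.* 6.

[25] Zhong, X., Su, C. and Fan, Z. (2022). Empirical Bayes PCA in high dimensions. *J. R. Stat. Soc. Ser. B* 84.
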